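# Lossless Knowledge Transfer for Differentially Private Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a private sample from a sparse high-dimensional model can be transferred to a differentially private synthetic dataset. For $s$-sparse linear and logistic regression with standard Gaussian features, we give an efficient algorithm that turns $n$ private examples into $(1-o(1))n$ synthetic ones. Every learning procedure that ignores the order of the features and names at most $k\ge s$ of them has the same output distribution on the synthetic data as on real data, up to $o(1)$ in total variation. The algorithm needs only $n\epsilon^2\gg sk$ up to logarithmic factors, so the dimension $d$ can far exceed $n$. For linear regression we prove that this threshold is sharp up to a factor $d^{o(1)}$. We also show that if arbitrary procedures must be served, the largest possible synthetic sample has size $\min\{n,\ n/s+n^2\epsilon^2/d\}$, up to logarithmic factors.

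## 1 Introduction

Sensitive datasets often have many more features than examples, and are analyzed under the assumption that only $s$ of the $d$ features matter. Differentially private methods for this setting have been designed one task at a time: estimation (Kifer et al., 2012; Talwar et al., 2015; Cai et al., 2021), support recovery (Gu and Cai, 2026), and false discovery control (Dwork et al., 2021). Each method needs its own privacy proof and spends its own privacy budget.

Wang and Gu (2019b) proposed another route. A sparse "teacher" is fitted to the $n$ private examples and assigns noisy labels to $m$ auxiliary feature vectors. A "student" is then trained on this synthetic dataset. They take $m=n$ and bound the estimation error of one student, iterative hard thresholding. The appeal of a synthetic dataset, however, is that it can be handed to any student. This raises the following question.

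> Can $n$ private examples be exchanged for almost $n$ synthetic examples that every sparse learner can use as if they were real?

The difficulty lies in coefficients near the noise level. A sparse teacher sets some of them to zero, although real data carry evidence about them. Releasing the evidence about all $d$ features avoids this loss, but requires $n\epsilon^2\gtrsim d$.

We show that it suffices to release the evidence about roughly $sk$ features and to fill in the rest with noise. A weak feature treated in this way is hidden among the irrelevant ones, and a student that names only $k$ features is unlikely to meet it. Our contributions, summarized in Table 1, are as follows.

- **Lossless transfer.** For sparse linear and logistic regression, we privately generate $m=n-\tilde O(s\sqrt n+sk/\epsilon^2)$ examples that serve all such students simultaneously. Their error distributions, false discovery rates, power and coverage carry over, and so do sharp minimax constants.
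- **A sharp threshold.** In linear regression, if $n\epsilon^2\le \min\{sk,d\}\,d^{-c}$, then every private method loses a constant fraction of the sample.
- **The capacity for arbitrary students.** If the synthetic dataset must itself be close in total variation to a real one, then in high dimensions its largest possible size is $\Theta(n/(s\log d))$.

**Table 1.** Synthetic sample size for sparse linear regression. The assumptions are stated in Section 4.

| Students served | Regime | Size $m$ | Reference |
|---|---|---|---|
| One student, error bound only | – | $n$ | Wang and Gu (2019b) |
| All $k$-students | $n\epsilon^2\gg sk\cdot\mathrm{polylog}$ | $(1-o(1))n$ is achievable | Corollary 4.6 |
| All $k$-students | $n\epsilon^2\le\min\{sk,d\}d^{-c}$ | at most $(1-c+o(1))n$ | Theorem 4.10 |
| All students | $n\gg(s^2+s/\epsilon^2)\,\mathrm{polylog}$ | $\tilde\Theta(\min\{n,\ n/s+n^2\epsilon^2/d\})$ | Corollary 4.13 |

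**Notation.** A dataset is $S=(X,y)$, where $X$ has rows $x_i$ and columns $X_j$. For a permutation $\pi$ of $[d]$, the dataset $S^\pi$ has column $j$ moved to position $\pi(j)$, and likewise for vectors. We write $\mathrm N(\mu,\Sigma)$ for the Gaussian law, $\mathrm{TV}$ for total variation distance, and $\mathrm{clip}_B$ for entrywise truncation to $[-B,B]$. Constants $C,c>0$ may change from line to line. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, $d\ge4s$ and $L=\log(ndR/\delta)$, where $R\ge1$ is the signal bound of Section 2.

### 1.1 Additional Related Work

Private sampling was introduced by Raskhodnikova et al. (2021). Ghazi et al. (2023), Cheu and Nayak (2025) and Zare Moayedi et al. (2026) generate one or many samples from an unstructured Gaussian. This is the closest line of work. It asks for closeness in total variation, and Theorem 4.12 shows that this requirement rules out full-size samples when $d\gg n$, even under sparsity. Awan and Cai (2020) construct synthetic data that preserve an efficient estimator in fixed dimension. Without privacy, weak coefficients also obstruct sample amplification (Axelrod et al., 2024) and low-bias estimation (Derumigny and Schmidt-Hieber, 2023).

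Several of our tools are known. Localizing around a pilot estimate is standard in asymptotic equivalence (Nussbaum, 1996), and resampling given a sufficient statistic is used by Axelrod et al. (2024). Our teacher is a variant of private hard thresholding (Wang and Gu, 2019a; Cai et al., 2021). Lemma A.1 is an instance of target charging (Cohen and Lyu, 2023), reproved for completeness. Lemma A.2 builds on the second-moment argument of sparse detection (Donoho and Jin, 2004), and resembles amplification by shuffling (Feldman et al., 2021). Lemma A.3 is a nonlinear form of fingerprinting (Bun et al., 2014; Steinke and Ullman, 2017).

We do not use the privacy theorem of Wang and Gu (2019b). It rests on an $O(1/(n\lambda))$ sensitivity bound for the sparsity-constrained ridge minimizer, and that bound is false. Take $s=1$, $d=2$ and $n$ odd, with the examples split as evenly as possible between $(e_1,1)$ and $(e_2,1)$. Changing one example switches the support and moves the minimizer by at least $1/(1+2\lambda)$.

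## 2 Preliminaries

**Definition 2.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal M(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one example.

Privacy is required on all datasets. Utility is measured in two models, both with $x\sim\mathrm N(0,I_d)$ and $\|\theta^*\|_0\le s$.

- *Linear regression:* $y=\langle x,\theta^*\rangle+\nu\xi$ with $\xi\sim\mathrm N(0,1)$, an unknown $\nu>0$, and $\|\theta^*\|_2\le R\nu$.
- *Logistic regression:* $y\in\{0,1\}$ has conditional mean $\psi(\langle x,\theta^*\rangle)$, where $\psi(t)=1/(1+e^{-t})$ and $\|\theta^*\|_2\le R$.

**Definition 2.2.** A *$k$-student* is a randomized map $\mathcal A$ from datasets to pairs $(J,v)$, where $J$ is an ordered list of at most $k$ features and $v$ is an arbitrary report. It must ignore the order of the features: if $\mathcal A(S)=(J,v)$, then $\mathcal A(S^\pi)$ has the law of $(\pi(J),v)$.

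A student may read the whole dataset and use unlimited computation. Its report may contain coefficients and confidence intervals for the listed features, a noise estimate, or a cross-validation curve. The Lasso, hard thresholding, best subset selection and knockoffs are $k$-students when limited to $k$ features, with ties broken at random. So is an adaptive sequence of such analyses that names $k$ features in total.

**Definition 2.3.** A mechanism $\mathcal M$ from $n$ examples to $m$ examples is *$(k,\eta)$-faithful* if, for every distribution $P$ in the model and every $k$-student $\mathcal A$,
$$\mathrm{TV}\big(\mathcal A(\mathcal M(S)),\ \mathcal A(S')\big)\le\eta,\qquad S\sim P^n,\quad S'\sim P^m .$$

Faithfulness preserves, up to $\eta$, the expectation of every $[0,1]$-valued loss, including losses that depend on $\theta^*$. A $d$-student can output the whole dataset by listing its columns in sorted order. Hence $(d,\eta)$-faithfulness means that $\mathrm{TV}(\mathcal M(S),P^m)\le\eta$.

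## 3 The Proposed Algorithm

Algorithm 1 has three model-dependent parts. The *teacher* is a private pilot estimator, which also determines a set $A\subseteq[d]$ of features. The *encoder* summarizes what the teacher missed in a score vector indexed by $\{0,1,\dots,d\}$. The *decoder* builds a dataset from a score vector. The scores of the encoder and decoder are normalized to nominal sample sizes $\bar n>\bar m$.

**Algorithm 1: Lossless Knowledge Transfer**

*Input:* a dataset $S$ split into $S_1,S_2$ of sizes $n_1,n_2$, and an integer $K$ with $s\le K\le d$.

1. Train the teacher on $S_1$. Its output determines $A$, $\mathrm{Enc}$ and $\mathrm{Dec}$.
2. Let $t=\sqrt{2\log(d/K)}$. Put $t_j=0$ for $j\in\{0\}\cup A$, and $t_j=t$ otherwise.
3. Let $V=\mathrm{Censor}\big(\sqrt{\bar m/\bar n}\,\mathrm{Enc}(S_2),\ \sqrt{1-\bar m/\bar n},\ (t_j),\ 5K\big)$.
4. Replace each $\bot$ in $V$ by an independent standard normal conditioned on $[-t,t]$.

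*Output:* $S^{\mathrm p}=\mathrm{Dec}(V)$.

**Algorithm 2: $\mathrm{Censor}(U,\sigma,(t_j),K)$**

1. For each coordinate $j$ in turn, draw $V_j=U_j+\sigma Z_j$ with $Z_j\sim\mathrm N(0,1)$.
2. Release $V_j$ if $|V_j|>t_j$ and fewer than $K$ numbers have been released so far. Otherwise output $\bot$.

For linear regression, the teacher returns $\hat\theta$ and $A=\mathrm{supp}(\hat\theta)$. On $N$ examples with residual vector $r=y-X\hat\theta$, the encoder is a clipped version of
$$U_0=\sqrt{2N}\,\log\frac{\|r\|_2}{\sqrt N},\qquad U_j=\frac{\langle X_j,r\rangle}{\|r\|_2}.\tag{1}$$
The decoder $\mathrm{Dec}_m$ draws a standard Gaussian matrix $\tilde X\in\mathbb R^{m\times d}$ and a uniform unit vector $e\in\mathbb R^m$, and returns
$$X^{\mathrm p}=(I-ee^\top)\tilde X+eV_{1:d}^\top,\qquad y^{\mathrm p}=X^{\mathrm p}\hat\theta+\sqrt m\,\exp\!\big(V_0/\sqrt{2m}\big)\,e.\tag{2}$$
As in Wang and Gu (2019b), the labels are noisy predictions of the teacher. The new element is the rank-one correction of the auxiliary features, which carries the evidence that the teacher discards.

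## 4 Main Results

We begin with a condition on the three parts, which we later verify for both models.

**Condition 4.1.** The teacher is $(\epsilon,\delta)$-DP, and the following hold with parameters $G,a,\zeta$.

1. For every output of the teacher and every value of the encoder's coins, changing one example changes each coordinate of $\mathrm{Enc}$ by at most $G/\sqrt{\bar n}$.
2. If $\pi$ fixes $A$ pointwise, then $\mathrm{Dec}(V^\pi)$ has the law of $\mathrm{Dec}(V)^\pi$.
3. For each $P$ in the model, with probability at least $1-\zeta$ over the teacher's output, there is $u\in\mathbb R^{d+1}$ with $\|u_{1:d}\|_2\le a$, $|A\cup\mathrm{supp}(u_{1:d})|\le2s$ and
$$\mathrm{TV}\big(\mathrm{Enc}(S_2),\mathrm N(\sqrt{\bar n}\,u,I)\big)+\mathrm{TV}\big(\mathrm{Dec}(\mathrm N(\sqrt{\bar m}\,u,I)),P^m\big)\le\zeta .$$

### 4.1 Results for Generic Models

**Theorem 4.2.** Under Condition 4.1, Algorithm 1 is $(\epsilon,\delta)$-DP if, for an absolute constant $C$,
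$$\frac1{\bar m}\ge\frac1{\bar n}+\frac{CKG^2L^3}{\bar n^2\epsilon^2}.\tag{3}$$

**Remark 4.3.** Inequality (3) holds whenever $\bar n-\bar m\ge CKG^2L^3/\epsilon^2$. The cost of privacy is therefore additive, and it scales with $K$ instead of $d$.

**Theorem 4.4.** Under Condition 4.1, Algorithm 1 is $(k,2\zeta+\omega)$-faithful for every $k$. Here $\omega=0$ if $K=d$, and otherwise
$$\omega=\frac1K+\min\Big\{\frac{3s}{\sqrt K}+\frac{8sk}{K},\ \ a\sqrt{\bar m}\Big\}.$$

**Remark 4.5.** No lower bound on the nonzero coefficients is assumed. The first term of the minimum gives lossless transfer. The second does not depend on $k$, and covers arbitrary students when $m$ is small.

### 4.2 Results for Specific Models

For $k\ge s$, $\eta\in(0,1)$ and a sufficiently large constant $C$, define
$$\Lambda=C\Big(\frac{sL\sqrt n}{\eta}+\frac{L^6}{\epsilon^2}\min\Big\{d,\frac{sk}{\eta^2}\Big\}\Big).$$
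Apart from scalar subroutines, both algorithms below use $O(nd)$ arithmetic operations.

#### 4.2.1 Sparse linear regression

**Corollary 4.6.** If $\Lambda\le n/2$, there is an $(\epsilon,\delta)$-DP, $(k,\eta)$-faithful instance of Algorithm 1 for linear regression with $m\ge n-\Lambda$. In particular, if $n\epsilon^2/(skL^6)\to\infty$, we can have $m/n\to1$ and $\eta\to0$.

For estimation, the restrictions on the student can be removed at almost no cost.

**Corollary 4.7.** In the setting of Corollary 4.6, let $k>s$. Suppose an arbitrary estimator on $m$ real examples has squared error at most $\alpha\nu^2$ with probability $1-\beta$, uniformly over the model. Run it on $S^{\mathrm p}$ with the features in random order, and keep the $k$ largest coefficients in magnitude. With probability at least $1-\beta-\eta$, the squared error is at most $\big(1+2\sqrt{s/(k-s)}\big)\alpha\nu^2$.

**Remark 4.8.** The same proof applies to the submodel in which $\nu$ is known. There, Su and Candès (2016) show that the optimal squared error in probability is $(2+o(1))\nu^2s\log(d/s)/n$ when $s/d\to0$ and $s\log d/n\to0$. Let $k/s\to\infty$ slowly. The synthetic data then attain this rate, with the constant $2$, whenever $n\epsilon^2/(s^2L^6)\to\infty$. The same release also serves every other $k$-student.

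#### 4.2.2 Sparse logistic regression

**Corollary 4.9.** Corollary 4.6 also holds for logistic regression, provided that $n\ge C\eta^{-9}$. The constants now depend on $R$.

### 4.3 Lower Bounds

The following results concern linear regression with $\delta\le\epsilon/\sqrt d$. The two theorems apply to all mechanisms, and hold even if $\nu=1$ is known.

**Theorem 4.10.** Consider a sequence of problems with $d\to\infty$, $s\le k$, $s^2\le d$ and $s\log d=o(n)$. Put $D=\min\{sk,d\}$, and suppose that $1\le n\epsilon^2\le Dd^{-c}$ for a constant $c>0$. Then every $(\epsilon,\delta)$-DP, $(k,1/4)$-faithful mechanism has
$$\frac mn\le\frac{\log(d/D)}{\log(d/(n\epsilon^2))}+o(1)\le1-c+o(1).$$

**Remark 4.11.** If instead $n\epsilon^2\ge Dd^{c}$ and $L=O(\log d)$, then Corollary 4.6 gives $m/n\to1$, since $D\ge s^2$. The threshold for lossless transfer is therefore $n\epsilon^2=Dd^{\pm o(1)}$.

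**Theorem 4.12.** Every $(\epsilon,\delta)$-DP, $(d,1/4)$-faithful mechanism has $m\le C$ or
$$m\le C\,\frac{n^2\epsilon^2}{d}\exp\Big(\frac{Cn}{sm}\Big).$$

**Corollary 4.13.** Suppose that $n\ge C(s^2L^2+sL^6/\epsilon^2)$. Let $m^*$ be the largest $m\le n$ for which an $(\epsilon,\delta)$-DP, $(d,1/4)$-faithful mechanism exists. Then
$$c\min\Big\{n,\ \frac n{sL}+\frac{n^2\epsilon^2}{dL^6}\Big\}\le m^*\le C\min\Big\{n,\ \frac ns+\frac{n^2\epsilon^2}d\Big\}.$$
If also $d\ge(sn)^2$ and $L=O(\log d)$, then $m^*=\Theta(n/(s\log d))$.

**Remark 4.14.** For $s=1$, the proof of Theorem 4.12 uses only students that examine one fixed feature, unknown to the mechanism. So the symmetry requirement in Definition 2.2 cannot be dropped, even when $k=1$.

## 5 Conclusions and Future Work

One private synthetic dataset can replace the real one for all $k$-students at a vanishing relative cost in sample size. In linear regression, this becomes possible when $n\epsilon^2$ passes $\min\{sk,d\}$. Our utility results assume standard Gaussian features, and our lower bounds are proved only for linear regression. It remains open to treat other exchangeable designs, to find the exact limit of $m/n$ below the threshold, and to develop the analogous theory for low-rank models.

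## Appendix A: Proofs of the Main Results

The three lemmas stated in this appendix are proved in Appendix C.

### A.1 Proof of Theorem 4.2

**Lemma A.1.** Suppose that $U$ has at most $d+1$ coordinates, and that changing one example changes each of them by at most $\Delta$. Then $\mathrm{Censor}(U,\sigma,(t_j),K)$ is $(\epsilon,\delta)$-DP if $\sigma\ge C\Delta\sqrt{KL^3}/\epsilon$.

*Proof of Theorem 4.2.* If the changed example lies in $S_1$, the output is a post-processing of the teacher. Otherwise, condition on the teacher's output and the encoder's coins. In step 3 we have $\Delta=G\sqrt{\bar m}/\bar n$ and $\sigma^2=1-\bar m/\bar n$, so (3) gives the hypothesis of Lemma A.1. The remaining steps are post-processing. ∎

### A.2 Proof of Theorem 4.4

**Lemma A.2.** Let $W\sim\mathrm N(\mu,I_{d+1})$ with $|A\cup\mathrm{supp}(\mu_{1:d})|\le2s$, and let $t=\sqrt{2\log(d/K)}>0$. Obtain $W'$ by replacing each $W_j$ with $j\in[d]\setminus A$ and $|W_j|\le t$ by an independent standard normal conditioned on $[-t,t]$. Let $\mathcal B$ map vectors to pairs $(J,v)$ with $|J|\le k$, and have the symmetry of Definition 2.2 for all permutations that fix $A$ pointwise. Then
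$$\mathrm{TV}(\mathcal B(W),\mathcal B(W'))\le\min\big\{3s/\sqrt K+8sk/K,\ \|\mu_{1:d}\|_2\big\}.$$

*Proof of Theorem 4.4.* Fix an output of the teacher for which item 3 of Condition 4.1 holds. The other outputs contribute at most $\zeta$. At a further total cost of $\zeta$, we may assume that $\mathrm{Enc}(S_2)\sim\mathrm N(\sqrt{\bar n}u,I)$, and that the real dataset is $\mathrm{Dec}(W)$ with $W\sim\mathrm N(\sqrt{\bar m}u,I)$. The noisy vector formed in step 3 then has the law of $W$. If $K=d$, it is released in full and we are done.

Otherwise, at most $2s+1\le3K$ coordinates lie in $\{0\}\cup A\cup\mathrm{supp}(u)$. Each other coordinate passes its threshold independently, with probability at most $e^{-t^2/2}=K/d$. By Chebyshev's inequality, more than $2K$ of them pass with probability at most $1/K$. Outside this event the cap has no effect, and step 4 produces $W'$. Now apply Lemma A.2 to $\mathcal B=\mathcal A\circ\mathrm{Dec}$, which has the required symmetry by item 2. ∎

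### A.3 Proof of Theorem 4.10

Throughout the lower bounds we take $\nu=1$.

**Lemma A.3.** Let the $n$ examples have parameter $\theta^\circ$ and noise vector $\xi$, and suppose that $O=\{j:\theta^\circ_j=0\}$ has size at least $d/2$. Let $w\in[-1,1]^d$ be the output of an $(\epsilon,\delta)$-DP mechanism, with $\delta\le\epsilon/\sqrt d$. If $F_j=F(X_j,\xi)$ satisfies $\mathbb E[F_j\mid\xi]=0$ and $\mathbb EF_j^2\le H$, then
$$\frac1{|O|}\,\mathbb E\sum_{j\in O}w_jF_j\le8\epsilon\sqrt{nH/d}.$$

We apply the lemma to likelihood ratios. For $j\in O$ and $\xi=y-X\theta^\circ$, the likelihood ratio of $\theta^\circ\pm\tau e_j$ against $\theta^\circ$ is
$$\mathcal L_j^\pm=\exp\big(\pm\tau\langle X_j,\xi\rangle-\tau^2\|X_j\|_2^2/2\big).$$

*Proof of Theorem 4.10.* Put $k'=\min\{k,\lfloor d/(10s)\rfloor\}$ and $K=sk'$. Since $k^2\ge D\ge d^c$ and $d/s\ge\sqrt d$, we have $k'\to\infty$, and eventually $D/20\le K\le d/10$. Let $\ell_0=\log(d/K)$ and $\ell=\log(d/(n\epsilon^2))$. Then $c\log d\le\ell\le\log d$, and eventually $\ell_0\le\ell$.

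Fix $\gamma\in(0,1/2)$, and suppose that $m/n\ge(\ell_0/\ell+\gamma)/(1-\gamma)$ along a subsequence. Let $\theta^*$ equal $\tau=\sqrt{2(1-\gamma)\ell/n}$ on a uniformly random set of $s$ features, and zero elsewhere. Then $\|\theta^*\|_2\to0$ and $m\tau^2\ge2\ell_0+2\gamma\ell$. Consider the student that forms the set $\mathcal T$ of the $K$ features with the largest $\langle X_j,y\rangle$, breaking ties at random, and names $k'$ random elements of $\mathcal T$.

*Real data.* Given $y$, the vector $V=X^\top y/\|y\|_2$ is Gaussian with mean $\|y\|_2\theta^*/(1+\|\theta^*\|_2^2)$ and covariance at most $I$. Put $t=\sqrt{2\ell_0+\gamma\ell}$. The expected number of irrelevant features with $V_j>t$ is at most $Ke^{-\gamma\ell/2}=o(K)$. Since also $s=o(K)$, all features with $V_j>t$ lie in $\mathcal T$ with probability $1-o(1)$.

A relevant feature has conditional mean $(1+o_P(1))\tau\sqrt m$, where $\tau\sqrt m\ge t\sqrt{1+\gamma/3}$ and $t\to\infty$. Hence $\mathcal T$ contains $f=(1-o_P(1))s$ relevant features. The student misses all of them with probability at most $(1-f/K)^{k'}\le e^{-f/s}$. So it names a relevant feature with probability at least $1-1/e-o(1)$.

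*Synthetic data.* Write $\theta^*=\theta^\circ+\tau e_j$, where $j$ is a uniformly random relevant feature. Given $\theta^\circ$, the index $j$ is uniform on $O$. The expected number of relevant features named is $s(k'/K)\,\mathbb P(j\in\mathcal T)=\mathbb P(j\in\mathcal T)$.

Let $H=e^{(1-\gamma/2)\ell}$. Under $\theta^*$, the variable $\log\mathcal L_j^+$ has mean $(1-\gamma)\ell$ and variance $n\tau^2+n\tau^4/2\le3\ell$. Thus $\mathcal L_j^+>H$ has probability $o(1)$.

Put $\bar{\mathcal L}_j=\mathcal L_j^+\mathbf 1\{\mathcal L_j^+\le H\}$ and $w_j=\mathbf 1\{j\in\mathcal T\}$. Under $\theta^\circ$ we have $\mathbb E\bar{\mathcal L}_j^2\le H$. Moreover, $\mathbb E[\bar{\mathcal L}_j\mid\xi]$ does not depend on $j$ and has mean at most $1$. Change measure, and apply Lemma A.3 to $F_j=\bar{\mathcal L}_j-\mathbb E[\bar{\mathcal L}_j\mid\xi]$. Since $\sum_jw_j=K$, this gives
$$\mathbb P(j\in\mathcal T)\le o(1)+\frac{2K}d+8\epsilon\sqrt{nH/d}\le\frac15+8e^{-\gamma\ell/4}+o(1).$$

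As $1-1/e-1/5>1/4$, faithfulness fails for some $\theta^*$. Letting $\gamma\to0$ and using $\ell_0\le\log(d/D)+\log20$ proves the first inequality. The second follows from $\log(d/D)\le\ell-c\log d$ and $\ell\le\log d$. ∎

### A.4 Proof of Theorem 4.12

Assume that $m$ exceeds a large constant. Let $s'=s$ if $s\ge400$, and $s'=1$ otherwise. Put $\tau=20/\sqrt{s'm}$. Let $\theta^*$ have a uniformly random support of size $s'$, with entries $\varsigma_j\tau$ for independent uniform signs $\varsigma_j$. For a dataset of size $m$, define
$$w_j=\mathrm{sign}\langle X_j,y\rangle,\qquad Y=\sum_{j\in\mathrm{supp}(\theta^*)}\varsigma_jw_j .$$

*Real data.* Apply Lemma B.1 below with $\hat\theta=0$. It shows that $X^\top y/\|y\|_2$ is within $0.02$ of $\mathrm N(\sqrt m\theta^*,I)$ in total variation. Under this Gaussian law, the terms of $Y$ are independent signs with mean $\mathbb P(|Z|\le20/\sqrt{s'})$, where $Z\sim\mathrm N(0,1)$.

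If $s'\ge400$, this mean is at least $13.6/\sqrt{s'}$, so Chebyshev's inequality gives $Y\ge10\sqrt{s'}$ with probability at least $0.92$. If $s'=1$, then $Y=1$ with probability at least $0.99$. By faithfulness, these events have probability at least $0.65$ and $0.72$, respectively, on synthetic data.

*Synthetic data.* Write $\theta^*=\theta^\circ+\varsigma_j\tau e_j$ for a random relevant $j$, and put $F_j=(\mathcal L_j^+-\mathcal L_j^-)/2$. This function is odd in $X_j$, so $\mathbb E[F_j\mid\xi]=0$ under $\theta^\circ$. As $\tau^2\le1/4$,
$$\mathbb EF_j^2=\tfrac12\big[(1-2\tau^2)^{-n/2}-(1+2\tau^2)^{-n/2}\big]\le H:=2n\tau^2e^{2n\tau^2}.$$
Let $\beta=8\epsilon\sqrt{nH/d}$. Given $\theta^\circ$, a change of measure and Lemma A.3 show that $\mathbb E[\varsigma_j\tilde w_j]\le\beta$ for every private vector $\tilde w\in[-1,1]^d$.

If $s'=1$, this gives $\beta\ge\mathbb EY\ge0.44$. Otherwise, let $g(x)=\mathrm{clip}_1(x/\sqrt{s'})$ and $Y^\circ=Y-\varsigma_jw_j$. Since $Y^\circ$ is a function of $w$ and $\theta^\circ$, we may take $\tilde w=g(Y^\circ)w$. Using $xg(x)\ge0$ and $|g(Y)-g(Y^\circ)|\le1/\sqrt{s'}$, we obtain
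$$6.5\sqrt{s'}\le\mathbb E[Yg(Y)]=s'\,\mathbb E[\varsigma_jw_jg(Y)]\le s'\beta+\sqrt{s'} .$$

In both cases $\beta^2\ge c/s'$, and $1/s'=m\tau^2/400$. Therefore $m\le Cn^2\epsilon^2e^{2n\tau^2}/d$. Finally, $n\tau^2\le Cn/(sm)$. ∎

## Appendix B: Proofs of Specific Examples

Let $B=C\sqrt L$. Then $O(nd)$ centered Gaussians of bounded variance all lie in $[-B,B]$, except with probability $e^{-2L}$.

We will use the following sensitivity bound. Let $v,r\in[-B,B]^N$, and put $\|r\|_+=\max\{\|r\|_2,c\sqrt N\}$. Changing one coordinate of both vectors changes $\langle v,r\rangle$ by at most $2B^2$, and changes $\|r\|_+^2\ge c^2N$ by at most $B^2$. Also $|\langle v,r\rangle|/\|r\|_+\le B\sqrt N$. Hence
$$\frac{\langle v,r\rangle}{\|r\|_+}\quad\text{and}\quad\sqrt{2N}\log\|r\|_+\quad\text{each change by at most }\ \frac{CB^3}{\sqrt N}.\tag{4}$$

### B.1 Proof of Corollary 4.6

**Lemma B.1.** Fix $\hat\theta$. Let $h=(\theta^*-\hat\theta)/\nu$, $a=\|h\|_2$ and $u=(\sqrt2\log\nu,\ h)$. Then
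$$\mathrm{TV}\big(P^N,\ \mathrm{Dec}_N(\mathrm N(\sqrt Nu,I))\big)\le\sqrt Na^2+a+N^{-1/2}.$$
The same bound holds between the statistic (1) and $\mathrm N(\sqrt Nu,I)$.

This lemma is also proved in Appendix C. We now verify Condition 4.1 with $\bar n=n_2$ and $\bar m=m$, assuming that $CsL^6/\epsilon^2\le n_1\le n/2$.

*The teacher.* We use the scale estimator of Karwa and Vadhan (2018). It is $(\epsilon,\delta)$-DP. Given at least $C\epsilon^{-1}\log(1/(\delta\beta))$ i.i.d. Gaussians with standard deviation $\varrho$, it returns a number in $[\varrho,8\varrho]$ with probability $1-\beta$. We take $\beta=e^{-2L}$, and read a failure symbol as $1$.

Start from $\theta_0=0$ and run $T=\lceil\log_2R\rceil+1$ rounds. Round $l$ uses two fresh blocks of size $N_l$, where $N_l=\lfloor n_1/(4T)\rfloor$ for $l<T$ and $N_T=\lfloor n_1/4\rfloor$. The first block gives a scale estimate $\rho_l$ for the residuals $r_i=y_i-\langle x_i,\theta_{l-1}\rangle$. On the second block, apply Censor to
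$$\theta_{l-1}+\frac1{N_l}\sum_i\mathrm{clip}_B(x_i)\,\mathrm{clip}_{\rho_lB}(r_i),$$
with noise $\rho_l/\sqrt{N_l}$, common threshold $\lambda_l=C\rho_l\sqrt{L/N_l}$ and cap $s$. Let $\theta_l$ be the result, with $\bot$ read as $0$. The sensitivity is $2\rho_lB^2/N_l$, and $N_l\ge CsL^5/\epsilon^2$, so Lemma A.1 applies. Since the blocks are disjoint, the teacher is $(\epsilon,\delta)$-DP.

Suppose that the scale estimate succeeds. Without clipping, the displayed vector has mean $\theta^*$, and the summands of each coordinate have sub-exponential norm $O(\rho_l)$. By Bernstein's inequality, except with probability $Ce^{-2L}$, no clipping occurs and the noisy vector is within $\lambda_l$ of $\theta^*$ in every coordinate. Then only relevant coordinates are released, and
$$\|\theta_l-\theta^*\|_2\le2\sqrt s\,\lambda_l\le\tfrac12\max\{\nu,\|\theta_{l-1}-\theta^*\|_2\}.$$
By induction, $\|\theta_{T-1}-\theta^*\|_2\le\nu$. Output $\hat\theta=\theta_T$ and $\rho=\rho_T$. With probability $1-C/n$,
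$$\mathrm{supp}(\hat\theta)\subseteq\mathrm{supp}(\theta^*),\qquad\nu\le\rho\le12\nu,\qquad\|\hat\theta-\theta^*\|_2^2/\nu^2\le a^2:=CsL/n_1 .$$

*The encoder and decoder.* In (1), clip $X$ at $B$, clip $r$ at $\rho B$, and replace $\|r\|_2$ by $\max\{\|r\|_2,\rho\sqrt{n_2}/24\}$. Applying (4) to $r/\rho$ gives item 1 with $G=CL^{3/2}$. When the teacher succeeds, these changes are inactive except with probability $C/n$. Item 2 holds because the columns of $\tilde X$ are exchangeable and $\hat\theta$ vanishes outside $A$. By Lemma B.1 and $2a\le\sqrt na^2+n^{-1/2}$, item 3 holds with
$$\zeta=C\big(sL\sqrt n/n_1+m^{-1/2}\big).\tag{5}$$

*The parameters.* Choose
$$K=\min\{d,\lceil Csk/\eta^2\rceil\},\qquad n_1=\lceil C(sL\sqrt n/\eta+sL^6/\epsilon^2)\rceil,\qquad m=n_2-\lceil CKL^6/\epsilon^2\rceil .$$
Then $m\ge n-\Lambda$ and (3) holds. The hypothesis $\Lambda\le n/2$ implies $\sqrt m\ge C/\eta$, so $2\zeta+\omega\le\eta$. Theorems 4.2 and 4.4 complete the proof. ∎

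### B.2 Proof of Corollary 4.7

The model is invariant under permutations of the features, so randomizing their order preserves the estimator's guarantee. For $s$-sparse $\theta^*$ and every $\theta$, the operator $\mathcal H_k$ that keeps the $k$ largest entries in magnitude satisfies
$$\|\mathcal H_k(\theta)-\theta^*\|_2^2\le\big(1+2\sqrt{s/(k-s)}\big)\|\theta-\theta^*\|_2^2$$
(Li et al., 2016, Lemma 3.3). With ties broken at random, the resulting procedure is a $k$-student, and Corollary 4.6 applies. ∎

### B.3 Proof of Corollary 4.9

Constants in this proof depend on $R$. Choose $K$ and $n_1$ as in B.1. Put $b=\lceil\sqrt n\rceil$, $\bar n=n_2-b$, $\bar m=\bar n-\lceil CKL^6/\epsilon^2\rceil$ and $m=\bar m-b$. Let $\mathsf D_\lambda(v)=\sqrt\lambda\,v+\sqrt{1-\lambda}\,Z$, with $Z$ a fresh standard Gaussian vector. This map sends $\mathrm N(\sqrt Nu,I)$ to $\mathrm N(\sqrt{\lambda N}u,I)$.

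*The teacher.* By Stein's identity,
$$\mu(\theta):=\mathbb E_\theta[x(y-1/2)]=\mathbb E[\psi'(\langle x,\theta\rangle)]\,\theta .$$
Its Jacobian $\mathbb E[\psi'(\langle x,\theta\rangle)xx^\top]$ is at least $cI$ on the ball of radius $R$. So $\mu$ maps this ball radially onto a ball, and has a Lipschitz inverse.

Apply Censor to the average of $\mathrm{clip}_B(x_i)(y_i-1/2)$ over $S_1$, with noise $n_1^{-1/2}$, threshold $C\sqrt{L/n_1}$ and cap $s$. Read $\bot$ as $0$, project onto the image ball, and invert $\mu$ to obtain $\hat\theta$. As in B.1, this is private. With probability $1-C/n$, the vector $\hat\theta$ is supported within $\mathrm{supp}(\theta^*)$, and $h=\theta^*-\hat\theta$ satisfies $\|h\|_2^2\le a^2:=CsL/n_1\le n^{-1/2}$.

*A local model.* Let $w=\hat\theta/\|\hat\theta\|_2$, or $w=e_1$ if $\hat\theta=0$. Put $A=\mathrm{supp}(w)$ and $\Pi=I-ww^\top$. For an example $(x,y)$, let $z=\langle x,w\rangle$ and $r=y-\psi(\|\hat\theta\|_2z)$.

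Let $Q_0$ be the law of $(z,y)$ under the parameter $\hat\theta$. The numbers $I_0=\mathbb E_{Q_0}r^2$ and $I_1=\mathbb E_{Q_0}z^2r^2$ lie in $[c,1]$, since $\|\hat\theta\|_2\le R$. Define
$$g=zr/\sqrt{I_1},\qquad\kappa(\beta)=\log\mathbb E_{Q_0}e^{\beta g},\qquad dQ_\beta=e^{\beta g-\kappa(\beta)}\,dQ_0 .$$
Under $Q_0$, the variable $g$ is centered with variance $1$, and $|g|\le C|z|$. Hence $0\le\kappa(\beta)\le C\beta^2$ for all $\beta$, and $|\kappa'''|\le C$ on $[-2,2]$. Set $\alpha=\sqrt{I_1}\langle h,w\rangle$ and $u=(\alpha,\ \sqrt{I_0}\,\Pi h)$. Then $|A\cup\mathrm{supp}(u_{1:d})|\le s+1$.

Let $Q$ be the law under which $(z,y)\sim Q_\alpha$ and, conditionally, $\Pi x\sim\mathrm N(r\Pi h,\Pi)$. Relative to the model with parameter $\hat\theta$, the laws $P$ and $Q$ have densities $e^{r\langle x,h\rangle-\rho_1}$ and $e^{r\langle x,h\rangle-\rho_2}$, where
$$0\le\rho_1\le\langle x,h\rangle^2/8,\qquad0\le\rho_2=\kappa(\alpha)+r^2\|\Pi h\|_2^2/2\le Ca^2 .$$
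Their squared Hellinger distance is at most $\mathbb E[e^{|\langle x,h\rangle|}(\rho_1-\rho_2)^2]\le Ca^4$.

Obtain $Q'_N$ from $Q^N$ by changing the conditional mean of $X\Pi$ from $r(\Pi h)^\top$ to $\sqrt N\,eu_{1:d}^\top$, where $r$ is now the residual vector and $e=r/\|r\|_2$. The $r_i^2\in[0,1]$ are i.i.d. with mean $I_0+O(a)$. So the Kullback–Leibler divergence is at most $a^2\,\mathbb E(\|r\|_2-\sqrt{NI_0})^2\le Ca^2(1+Na^2)$. Thus, for $N\le n$,
$$\mathrm{TV}(P^N,Q'_N)\le C(\sqrt na^2+a).\tag{6}$$

*The encoder.* Let $U_0=\sum_ig_i/\sqrt{n_2}$ and $U_{1:d}=\Pi X^\top r/\|r\|_2+Z'w$, with $Z'\sim\mathrm N(0,1)$. In these formulas, clip the $g_i$ and the entries of $X\Pi$ at $B$, and bound $\|r\|_2$ below by $\sqrt{n_2I_0}/2$. Return $\mathsf D_{\bar n/n_2}(U)$. By (4), item 1 holds with $G=CL^{3/2}$. When the teacher succeeds, the modifications are inactive except with probability $C/n$.

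Under $Q'_{n_2}$, the unmodified $U_{1:d}$ has law $\mathrm N(\sqrt{n_2}u_{1:d},I)$ and is independent of $U_0$. A normalized sum of $N$ i.i.d. standardized variables $Y_i$ is within $\mathbb E|Y_1|^3/\sqrt N$ of $\mathrm N(0,1)$ in 1-Wasserstein distance (Goldstein, 2010). So $U_0$ is within $C/\sqrt n$ of $\mathrm N(\sqrt{n_2}\kappa'(\alpha),\kappa''(\alpha))$ in that distance. The noise added by $\mathsf D$ has standard deviation at least $n^{-1/4}$, which turns this into a total variation bound of $Cn^{-1/4}$. Finally, $\kappa'(\alpha)=\alpha+O(a^2)$ and $\kappa''(\alpha)=1+O(a)$. With (6), the encoder's error is at most $C(\sqrt na^2+n^{-1/4})$.

*The decoder.* Put $T_0=\sqrt{\bar m}V_0$ and $\ell_i=\bar m-i$. For $i=1,\dots,m$, set $\beta_i=T_{i-1}/\ell_{i-1}$, draw $(z_i,y_i)\sim Q_{\beta_i}$, and put $T_i=T_{i-1}-g_i$. Let $e$ be the normalized residual vector of these pairs, and let $V'=\mathsf D_{m/\bar m}(V_{1:d})$. Return the labels $y_i$ and the features
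$$X^{\mathrm p}=zw^\top+\big[(I-ee^\top)\tilde X+eV'^\top\big]\Pi .$$
Item 2 holds because $w$ vanishes outside $A$.

Let $V\sim\mathrm N(\sqrt{\bar m}u,I)$. Given the pairs, $X^{\mathrm p}$ has the conditional law prescribed by $Q'_m$. It remains to compare the pairs with $Q_\alpha^m$. Consider the ideal joint law in which the pairs are i.i.d. from $Q_\alpha$ and $T_m\sim\mathrm N(b\alpha,b)$ is independent of them. Put $\chi(\beta)=\kappa(\beta)-\beta^2/2$. Telescoping the log densities of $\mathrm N(\ell_i\alpha,\ell_i)$ at $T_i$, and using $T_i=\ell_i\beta_i-(g_i-\beta_i)$, shows that the log likelihood ratio of the ideal law to the actual law is
$$\sum_{i=1}^m\Big[\chi(\beta_i)-\chi(\alpha)+\frac12\log\Big(1+\frac1{\ell_i}\Big)-\frac{(g_i-\beta_i)^2}{2\ell_i}\Big].\tag{7}$$

Under the ideal law, $\beta_i=(T_m+\sum_{j\ge i}g_j)/\ell_{i-1}$ is a normalized sum of independent variables. Hence $|\mathbb E\beta_i-\alpha|\le Ca^2$, and $\mathbb E|\beta_i-\alpha|^p\le C(\ell_i^{-p/2}+a^{2p})$ for $p=2,3$. Also
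$$\mathbb E(g_i-\beta_i)^2\ge(1-1/\ell_{i-1})^2\kappa''(\alpha)\ge1-Ca-C/\ell_i .$$
The bounds on $\kappa$ give $|\chi'(\alpha)|\le Ca^2$ and, for all $\beta$,
$$\chi(\beta)-\chi(\alpha)\le\chi'(\alpha)(\beta-\alpha)+Ca(\beta-\alpha)^2+C|\beta-\alpha|^3 .$$
The expectation of (7) is therefore at most
$$C\sum_i\big(a^4+a/\ell_i+\ell_i^{-3/2}\big)\le C\big(na^4+a\log n+b^{-1/2}\big).$$

By Pinsker's inequality and (6), item 3 holds with $\zeta=C(sL\sqrt n/n_1+n^{-1/9})$. Theorems 4.2 and 4.4 now apply as in B.1. ∎

### B.4 Proof of Corollary 4.13

Use the construction of B.1 with $n_1=\lfloor n/2\rfloor$. There are two choices of parameters:

- $K=\min\{d,\max\{s,100\}\}$ and $m=\lfloor cn/(sL)\rfloor$, for which $\omega\le0.01+a\sqrt m\le1/8$;
- $K=d$ and $m=\lfloor c\min\{n,n^2\epsilon^2/(dL^6)\}\rfloor$, for which $\omega=0$.

Take the choice with the larger $m$. It satisfies (3), and (5) gives $\zeta\le1/16$. This proves the lower estimate.

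For the upper estimate, note that the exponential in Theorem 4.12 is bounded when $m\ge n/s$. If $d\ge(sn)^2$ and $m\ge n/(s\log d)$, that theorem gives $\exp(Cn/(sm))\ge c\sqrt d/\log d$. Hence $m\le Cn/(s\log d)$. ∎

## Appendix C: Proofs of Additional Lemmas

### C.1 Proof of Lemma A.1

Let $b^2=2\log(8(d+1)/\delta)$. First replace the Gaussian noise by noise with density proportional to $e^{-z^2/2}$ for $|z|\le b$, and to $e^{-b|z|+b^2/2}$ otherwise. This density is within $e^{-b^2/2}$ of the Gaussian in total variation, and its logarithm is $b$-Lipschitz. Put $\epsilon_0=b\Delta/\sigma$.

Fix adjacent datasets. Let $P,Q$ be the laws of one censored coordinate, and let $p$ be its release probability under $P$. The privacy loss $\ell=\log(dP/dQ)$ satisfies $|\ell|\le\epsilon_0$. Moreover, $|P(\bot)-Q(\bot)|\le2\epsilon_0\min\{p,1-p\}$. So $w=e^{-\ell}-1$ has $\mathbb E_Pw=0$ and $\mathbb E_Pw^2\le8\epsilon_0^2p$.

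Put $\lambda=2\log(2/\delta)/\epsilon\ge1$ and $q=64\lambda^2\epsilon_0^2$. The assumption on $\sigma$ gives $q\le1$ and $qK\le\log(2/\delta)$. Since $\lambda\epsilon_0\le1/8$, Taylor's theorem gives $e^{\lambda\ell}=(1+w)^{-\lambda}\le1-\lambda w+2\lambda^2w^2$. Let $I$ be the indicator of a release. Using $1-e^{-q}\ge q/2$ and $e^{\lambda\ell}\ge1/2$, we obtain
$$\mathbb E_Pe^{\lambda\ell-qI}=\mathbb E_Pe^{\lambda\ell}-(1-e^{-q})\,\mathbb E_P[e^{\lambda\ell}I]\le1+16\lambda^2\epsilon_0^2p-qp/4=1 .$$

The running product of these factors is thus a supermartingale. Stop it at the $K$-th release, after which the output does not depend on the data. The total privacy loss then satisfies $\mathbb Ee^{\lambda\ell_{\rm tot}}\le e^{qK}$, so $\mathbb P(\ell_{\rm tot}>\epsilon)\le\delta/2$. Returning to Gaussian noise adds at most $(1+e^\epsilon)(d+1)e^{-b^2/2}\le\delta/2$. ∎

### C.2 Proof of Lemma A.2

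Resampling does not change the law of a coordinate with mean zero. Let $\mu'$ be $\mu$ with the coordinates in $[d]\setminus A$ set to zero. Then both $W$ and $W'$ are within $\|\mu-\mu'\|_2/2$ of $\mathrm N(\mu',I)$ in total variation. This proves the second bound.

For the first bound, resample the at most $2s$ coordinates in $\mathrm{supp}(\mu_{1:d})\setminus A$ one at a time. Consider the step at which the density of coordinate $j$ changes from $q$ to $q'$. Let $\phi$ be the standard normal density, and put $h=(q-q')/\phi$ and $H=d/K$.

The function $h$ vanishes outside $[-t,t]$. On this interval, $q(x)/\phi(x)\le e^{x^2/2}\le H$, and $q'/\phi$ is the $\phi$-average of $q/\phi$. Hence
$$|h|\le H,\qquad\int h\phi=0,\qquad\int h^2\phi\le H .$$

Let $O$ consist of $j$ and all features outside $A\cup\mathrm{supp}(\mu)$, so that $|O|\ge d/2$. Let $\bar W$ have independent standard normal coordinates on $O$, and the current hybrid law elsewhere. Put $(J,v)=\mathcal B(\bar W)$. For a test function $f$ with values in $[0,1]$, this step changes the expectation of $f$ by $\mathbb E[h(\bar W_j)f(J,v)]$, up to sign.

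For $i\in O$, let $\pi_i$ transpose $i$ and $j$. The law of $\bar W$ is invariant under $\pi_i$. By the symmetry of $\mathcal B$,
$$\mathbb E[h(\bar W_j)f(J,v)]=\frac1{|O|}\sum_{i\in O}\mathbb E[h(\bar W_i)f(\pi_i(J),v)] .$$
Now $\pi_i(J)=J$ unless $i\in J$ or $j\in J$. Also $\mathbb P(j\in J)\le k/|O|$, again by symmetry. So the absolute value of the right side is at most
$$\mathbb E\Big|\frac1{|O|}\sum_{i\in O}h(\bar W_i)\Big|+\frac{2Hk}{|O|}\le\sqrt{\frac H{|O|}}+\frac{2Hk}{|O|}\le\sqrt{\frac2K}+\frac{4k}K .$$
Summing over at most $2s$ steps completes the proof. ∎

### C.3 Proof of Lemma A.3

For $j\in O$, define the martingale differences
$$D_{ij}=\mathbb E[F_j\mid\xi,x_1,\dots,x_i]-\mathbb E[F_j\mid\xi,x_1,\dots,x_{i-1}].$$
Each $D_{ij}$ depends only on $\xi$ and $x_{1j},\dots,x_{ij}$. We have $F_j=\sum_iD_{ij}$ and $\sum_i\mathbb E\|D_i\|_2^2\le dH$, where $D_i=(D_{ij})_{j\in O}$.

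Resample the entries $(x_{ij})_{j\in O}$ of row $i$. The responses do not change, so this gives an adjacent dataset. Let $w'$ be the output on it. Given $\xi$, $w'$ and the earlier rows, the original $D_{ij}$, $j\in O$, are independent and centered. Thus $\mathbb E\langle w',D_i\rangle=0$ and $\mathbb E\langle w',D_i\rangle^2\le\mathbb E\|D_i\|_2^2$.

Condition on both datasets, and apply the privacy inequality to the positive and negative parts of $\langle\cdot,D_i\rangle$. These are bounded by $\|D_i\|_1\le\sqrt d\,\|D_i\|_2$. Averaging gives
$$\mathbb E\langle w,D_i\rangle\le\mathbb E\langle w',D_i\rangle+(e^\epsilon-1)\,\mathbb E|\langle w',D_i\rangle|+2\delta\,\mathbb E\|D_i\|_1\le4\epsilon\big(\mathbb E\|D_i\|_2^2\big)^{1/2}.$$
By Cauchy–Schwarz, the sum over $i$ is at most $4\epsilon\sqrt{ndH}$. Divide by $|O|\ge d/2$. ∎

### C.4 Proof of Lemma B.1

The map from $(X,y)$ to $(X,z)$, where $z=(y-X\hat\theta)/\nu$, is a bijection. Under $P$, we have $z_i=\langle x_i,h\rangle+\xi_i$. We change this law in three steps.

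First, draw $z_i\sim\mathrm N(0,1)$ and then $x_i\sim\mathrm N(z_ih,I)$. This affects only the pair $(\langle x_i,h\rangle/a,\ z_i)$, whose covariance changes from
$$\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}\quad\text{to}\quad\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix}.$$
Both matrices have determinant $1$, and the Kullback–Leibler divergence is $a^4/2$ per example.

Second, change the conditional mean of $X$ from $zh^\top$ to $\sqrt N\,eh^\top$, where $e=z/\|z\|_2$. The divergence is $\frac{a^2}2\,\mathbb E(\|z\|_2-\sqrt N)^2\le a^2$. Now $(X,e)$ is independent of $\|z\|_2$.

Third, replace the law of $\sqrt{2N}\log(\|z\|_2/\sqrt N)$ by $\mathrm N(0,1)$. With $p=N/2$, its density is
$$f(w)=\frac{p^{p-1/2}}{\Gamma(p)}\exp\big(\sqrt p\,w-pe^{w/\sqrt p}\big).$$
Stirling's bound gives
$$\mathrm{KL}(\mathrm N(0,1)\,\|\,f)\le p\big(e^{1/(2p)}-1\big)-\frac12+\frac1{12p}\le\frac1{3p}.$$

The resulting law is that of $\mathrm{Dec}_N(\mathrm N(\sqrt Nu,I))$, and three applications of Pinsker's inequality prove the first claim. The statistic (1), applied to $\mathrm{Dec}_N(V)$, returns $V$. This proves the second claim. ∎

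## References

- J. Awan and Z. Cai (2020). One step to efficient synthetic data. arXiv:2006.02397.
- B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant (2024). On the statistical complexity of sample amplification. *Annals of Statistics*.
- M. Bun, J. Ullman and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- T. T. Cai, Y. Wang and L. Zhang (2021). The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*.
- A. Cheu and D. Nayak (2025). Differentially private multi-sampling from distributions. *ALT*.
- E. Cohen and X. Lyu (2023). The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
- A. Derumigny and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*.
- D. Donoho and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*.
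- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork, W. Su and L. Zhang (2021). Differentially private false discovery rate control. *Journal of Privacy and Confidentiality*.
- V. Feldman, A. McMillan and K. Talwar (2021). Hiding among the clones. *FOCS*.
- B. Ghazi, X. Hu, R. Kumar and P. Manurangsi (2023). On differentially private sampling from Gaussian and product distributions. *NeurIPS*.
- L. Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*.
- J. Gu and T. T. Cai (2026). Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.
- V. Karwa and S. Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- D. Kifer, A. Smith and A. Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
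- X. Li, R. Arora, H. Liu, J. Haupt and T. Zhao (2016). Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711.
- M. Nussbaum (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*.
- S. Raskhodnikova, S. Sivakumar, A. Smith and M. Swanberg (2021). Differentially private sampling from distributions. *NeurIPS*.
- T. Steinke and J. Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
- W. Su and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*.
- K. Talwar, A. Thakurta and L. Zhang (2015). Nearly optimal private LASSO. *NeurIPS*.
- L. Wang and Q. Gu (2019a). Differentially private iterative gradient hard thresholding for sparse learning. *IJCAI*.
- L. Wang and Q. Gu (2019b). A knowledge transfer framework for differentially private sparse learning. arXiv:1909.06322.
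- R. Zare Moayedi, M. H. Yassaee and J. B. Ebrahimi (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.
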